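# The asymptotic minimum size of generic (r,m)-erasure correcting sets for fixed r − m

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $\mathbb F_2^r$ is generic $(r,m)$-erasure correcting if the corresponding combinations of the rows of any parity check matrix of rank $r$ let the iterative decoder resolve every correctable pattern of at most $m$ erasures. Hollmann and Tolhuizen constructed such sets of size $\sum_{i=0}^{m-1}\binom{r-1}{i}$.

We prove that their construction is asymptotically optimal for every fixed value of $d=r-m$: the minimum size is $(1-o(1))2^{r-1}$ as $r\to\infty$. We also determine what smaller sets can achieve. For fixed $d$ and fixed $0<\alpha<1/2$, the best collection of at most $\alpha2^r$ parity checks for the Hamming code of redundancy $r$ fails on a fraction $\big((1-\alpha)^{2^d}+o(1)\big)^r$ of the correctable patterns of size $r-d$.

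**Keywords:** iterative decoding, stopping set, generic erasure correcting set, Ramsey theory

## I. Introduction

An iterative decoder for the binary erasure channel works with a fixed list of parity checks [1]. As long as some check on the list involves a single erased position, the decoder uses that check to fill in the position. A set of positions that no check meets exactly once is a *stopping set*, and decoding fails precisely when the erasures contain a nonempty stopping set. An erasure pattern is *correctable* if the corresponding columns of a parity check matrix are linearly independent. No decoder can resolve any other pattern, so a code of redundancy $r$ corrects at most $r$ erasures. We ask how long the list must be to resolve all correctable patterns up to size $r-d$, for a constant $d$.

Following work of Weber and Abdel-Ghaffar on three erasures [2], Hollmann and Tolhuizen [3], [4], [5] studied lists of the form $\{\mathbf aH\mid \mathbf a\in\mathcal A\}$, where $H$ is an $r\times n$ parity check matrix of rank $r$. They call $\mathcal A\subseteq\mathbb F_2^r$ *generic $(r,m)$-erasure correcting* if, for every such $H$, this list resolves all correctable patterns of size at most $m$. They write $F(r,m)$ for the smallest size of such a set, and show that it is also the smallest number of checks that achieves this for the Hamming code of redundancy $r$.

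Two upper bounds are proved in [4]. Random coding gives $F(r,m)=O(r2^m)$. Moreover, for $2\le m\le r$ the set
$$\mathcal A_{r,m}=\{\mathbf a\in\mathbb F_2^r\mid a_1=1,\ \mathrm{wt}(\mathbf a)\le m\}$$
is generic $(r,m)$-erasure correcting. For fixed $d=r-m$ and large $r$, this gives the better bound, namely
$$F(r,r-d)\le 2^{r-1}-\sum_{i=0}^{d-1}\binom{r-1}{i}.\tag{1}$$
In [3], equality in (1) is proved for $d=0$ and conjectured for $d=1$, and the case of $m$ close to $r$ is proposed for further study. The best published general lower bounds that we know of are those of Ahlswede and Aydinian [6]. In the present range they give $F(r,m)\ge 2^{m-1}+r-m$, which falls short of (1) by a factor of about $2^d$.

We close this gap asymptotically by showing that
$$F(r,r-d)=(1-o(1))\,2^{r-1}\qquad\text{for every fixed }d.$$
In geometric terms, for fixed $d$ and $\epsilon>0$ and large $r$, every subset of $\mathbb F_2^r$ of density at least $1/2+\epsilon$ contains parallel $d$-dimensional flats that together span $\mathbb F_2^r$. The classical counting argument of Erdős [7] finds many parallel flats in any set of positive density. The difficulty is to make them span the whole space, and a hyperplane shows that density $1/2$ is not enough for this.

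Section II translates the problem into geometry, gives an example, and collects two standard tools. Section III proves a Ramsey-type theorem on intersections of dense sets. In Section IV we deduce the asymptotics of $F(r,r-d)$ and find the best failure exponent for smaller collections.

## II. Preliminaries

Vectors are binary row vectors, and $[n]=\{1,\dots,n\}$. The *density* of $T\subseteq\mathbb F_2^r$ is $\delta(T)=|T|/2^r$, and $\mathbb E_{\mathbf y}$ is the average over $\mathbf y\in\mathbb F_2^r$. Throughout, $m=r-d\ge1$ and $D=2^d$.

Call an $r\times m$ matrix $M$ of rank $m$ *bad* for $\mathcal A$ if no $\mathbf a\in\mathcal A$ satisfies $\mathrm{wt}(\mathbf aM)=1$. We start from the following criterion of [3], [4].

**Proposition 2.1.** *A set $\mathcal A\subseteq\mathbb F_2^r$ is generic $(r,m)$-erasure correcting if and only if no $r\times m$ matrix of rank $m$ is bad for $\mathcal A$.*

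For a set $S$ and a subspace $V$ of $\mathbb F_2^r$, let
$$S[V]=\bigcap_{\mathbf v\in V}(S+\mathbf v)$$
be the union of the cosets of $V$ that lie in $S$. The next proposition restates [6, Proposition 3] in a form suitable for counting.

**Proposition 2.2.** *Let $S=\mathbb F_2^r\setminus\mathcal A$. The $r\times m$ matrices of rank $m$ correspond bijectively to the pairs consisting of a $d$-dimensional subspace $V$ and an ordered basis of $\mathbb F_2^r/V$. A matrix is bad if and only if all $m$ cosets in its basis lie in $S$. In particular, $\mathcal A$ is generic $(r,m)$-erasure correcting if and only if there is no $d$-dimensional $V$ for which $S[V]$ spans $\mathbb F_2^r$.*

*Proof.* Associate with $M$ the kernel $V$ of the map $\mathbf a\mapsto\mathbf aM$, together with the preimages of the $m$ unit vectors. This is a bijection, and $\mathbf aM$ has weight one exactly when $\mathbf a$ lies in one of these preimages. For the last statement, note that the span of a nonempty $S[V]$ contains $V$. ∎

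The set $\mathcal A_{r,r-d}$ is almost the complement of a hyperplane. One might hope to prove a lower bound by showing that all small generic sets have this form. The next example rules that out.

**Example 2.3.** Let $r\ge4$ be even, let $q(\mathbf x)=x_1x_2+x_3x_4+\dots+x_{r-1}x_r$, and put $\mathcal A=\{\mathbf x\mid q(\mathbf x)=1\}$. The bilinear form $B(\mathbf x,\mathbf v)=q(\mathbf x+\mathbf v)+q(\mathbf x)+q(\mathbf v)$ is nondegenerate.

Let $S$ be the complement of $\mathcal A$, let $\dim V\ge2$, and suppose that $S[V]$ is nonempty. Every $\mathbf x\in S[V]$ satisfies $B(\mathbf x,\mathbf v)=q(\mathbf v)$ for all $\mathbf v\in V$. So $q$ is linear on $V$ and vanishes at some nonzero $\mathbf v\in V$. Then $S[V]$ lies in the hyperplane $B(\cdot,\mathbf v)=0$. Hence $\mathcal A$ is generic $(r,r-d)$-erasure correcting for $2\le d<r$.

This set has size $2^{r-1}-2^{r/2-1}$, so (1) is strict for fixed $d\ge2$ and large even $r$. Since $q$ is bent, $\mathcal A$ differs from the complement of each hyperplane in about half of all vectors.

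We will need a robust form of spanning that is invariant under translations. The *affine functions* $h(\mathbf y)=\mathbf y\mathbf u^\top+c$ form a binary vector space. Each nonzero element of this space, the constant function $1$ included, takes the value $1$ on at least half of $\mathbb F_2^r$. Thus
$$\mathbb E_{\mathbf y}(-1)^{h(\mathbf y)}\le0\qquad\text{for every affine }h\ne0.\tag{2}$$

**Definition 2.4.** Let $\gamma>0$. A set $T\subseteq\mathbb F_2^r$ is *$\gamma$-spanning* if $\delta(\{\mathbf y\in T\mid h(\mathbf y)=1\})\ge\gamma$ for every nonzero affine function $h$.

A $\gamma$-spanning set spans $\mathbb F_2^r$, and its translates are again $\gamma$-spanning.

**Definition 2.5.** A *grid* is a product $X_1\times\dots\times X_d$ of finite nonempty sets of integers, called its *sides*. Its *shape* is $(|X_1|,\dots,|X_d|)$. A *box* is a grid of shape $(2,\dots,2)$. For $d=0$ the only grid is a single point, which counts as a box.

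Our first tool is the product Ramsey theorem [8, Section 5.1], applied once for each shape.

**Lemma 2.6.** *For all $d,n\ge1$ and every finite list of shapes there is an $N$ with the following property. If the subgrids of $[N]^d$ of the listed shapes are coloured with two colours, then there is a subgrid of shape $(n,\dots,n)$ inside which the colour depends only on the shape.*

Our second tool is Gowers' box norm. Let $f$ be a real function on a grid $G$ of dimension $d\ge1$. Choose $t^0,t^1\in G$ independently and uniformly. For $\omega\in\{0,1\}^d$ put $t^\omega=(t_1^{\omega_1},\dots,t_d^{\omega_d})$, and define
$$\|f\|=\Big(\mathbb E_{t^0,t^1}\prod_{\omega\in\{0,1\}^d}f(t^\omega)\Big)^{1/D}.\tag{3}$$
We call the pair $(t^0,t^1)$ *degenerate* if $t_i^0=t_i^1$ for some $i$. Otherwise the points $t^\omega$ form a box. The following facts are standard consequences of the Cauchy–Schwarz inequality; see [9, Appendix B].

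**Lemma 2.7.** *The average in (3) is nonnegative, $\|\cdot\|$ is a seminorm, and*
$$|\mathbb E_tf(t)|\le\|f\|\le\max_t|f(t)|.$$
*On a two-dimensional grid, $|\mathbb E_{a,b}\,u(a)v(b)f(a,b)|\le\|f\|$ whenever $|u|,|v|\le1$.*

## III. Spanning intersections of dense sets

Consider sets $T_t\subseteq\mathbb F_2^r$ indexed by the points $t$ of a grid. For a subgrid $Q$, write $T_Q=\bigcap_{t\in Q}T_t$. We show that if all the sets have density above $1/2$ by a fixed margin and the grid is large, then the intersection over some box is still spanning. The required size of the grid does not depend on $r$.

**Theorem 3.1.** *For every $d\ge0$ and $0<\epsilon<1/2$ there are an integer $N$ and a number $\gamma>0$ such that the following holds for all $r$ and all $\mu\ge1/2+\epsilon$. If the sets $T_t\subseteq\mathbb F_2^r$, $t\in[N]^d$, all have density at least $\mu$, then there is a box $Q\subseteq[N]^d$ for which $T_Q$ is $\gamma$-spanning and*
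$$\delta(T_Q)\ge(1-\epsilon)\mu^D.\tag{4}$$

In a counterexample, each box satisfying (4) carries a nonzero affine function that almost vanishes on its intersection. We show that on a suitable subgrid this function is a sum of contributions from the vertices of the box. The triangle inequality for the box norm then forces $\mu$ to be at most about $1/2$. Step 2 below resembles Gowers' method of finding additive quadruples among large Fourier coefficients [10]. The passage from face relations to vertex contributions is a finite analogue of the cocycle arguments used by Host and Kra [11].

*Proof.* We use induction on $d$. A set of density at least $1/2+\epsilon$ is $\epsilon$-spanning, so for $d=0$ we take $N=1$ and $\gamma=\epsilon$.

Let $d\ge1$, and let $N',\gamma'$ be the constants for $d-1$ and $\epsilon$. Choose an even $n\ge\max(4,N')$ so large that

(i) $d/n<\epsilon2^{-D}$;

(ii) $(4/n)^{1/4}<2^{-D-1}-2n^{-3}$;

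(iii) $3(N')^{2d}/(n-2)<\gamma'$;

(iv) $\Big(\tfrac12+\tfrac12\big(\tfrac d{n-1}\big)^{1/D}\Big)^D<\big(\tfrac12+\epsilon\big)^D-2n^{-3}$.

Put $\gamma=n^{-3}$. Let $N$ be given by Lemma 2.6 for the shape $(2,\dots,2)$ and all shapes obtained from it by changing one entry to $3$ or $4$.

Call a box *heavy* if it satisfies (4), and suppose that no heavy box has a $\gamma$-spanning intersection. For each heavy box $Q$, choose a nonzero affine function $h_Q$ such that the *error set*
$$Z_Q=\{\mathbf y\in T_Q\mid h_Q(\mathbf y)=1\}$$
has density less than $\gamma$. For the other boxes put $h_Q=0$.

Given a direction $i\in[d]$, a box $R$ in the other $d-1$ directions, and a set $X$ of integers, let $R\times X$ be the grid with $i$-th side $X$ and with its other sides taken from $R$. When $i$ and $R$ are understood, we abbreviate
$$h_{ab}=h_{R\times\{a,b\}},\qquad U_a=T_{R\times\{a\}}.$$
Thus $T_{R\times\{a,b\}}=U_a\cap U_b$.

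Colour each box according to whether it is heavy. For each direction, colour $R\times\{a,a',b,b'\}$, where $a<a'<b<b'$, according to whether the *cycle sum*
$$h_{ab}+h_{ab'}+h_{a'b}+h_{a'b'}$$
is the zero function. Likewise colour $R\times\{a,b,c\}$ according to whether the *triangle sum*
$$h_{ab}+h_{bc}+h_{ac}$$
is the zero function.

We restrict to the subgrid given by Lemma 2.6 and relabel it as $[n]^d$, preserving the order on each side. Now either all boxes are heavy or none is. In each direction, either all cycle sums are zero or none is, and the same holds for triangle sums.

**Step 1: all boxes are heavy.** Let $f_{\mathbf y}(t)=1$ if $\mathbf y\in T_t$, and $f_{\mathbf y}(t)=0$ otherwise. On any subgrid, Lemma 2.7 and convexity give
$$\mathbb E_{\mathbf y}\|f_{\mathbf y}\|^D\ \ge\ \big(\mathbb E_{\mathbf y}\mathbb E_tf_{\mathbf y}(t)\big)^D\ \ge\ \mu^D.\tag{5}$$
The left side is the average of $\delta\big(\bigcap_\omega T_{t^\omega}\big)$ over $t^0,t^1$. In $[n]^d$, a pair is degenerate with probability at most $d/n$. If no box were heavy, we would get $\mu^D\le(1-\epsilon)\mu^D+d/n$, contrary to (i). So every box $Q$ is heavy. In particular, $h_Q\ne0$ and $\delta(T_Q)\ge2^{-D-1}$.

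**Step 2: all cycle sums are zero.** Suppose that in some direction none of them is zero, and fix $R$. For each $\mathbf y$, define
$$g_{\mathbf y}(a,b)=(-1)^{h_{ab}(\mathbf y)}$$
on the two-dimensional grid of pairs with $1\le a\le n/2<b\le n$. For such a pair, and $Q=R\times\{a,b\}$, we have
$$\mathbb E_{\mathbf y}\,1_{U_a}(\mathbf y)\,1_{U_b}(\mathbf y)\,g_{\mathbf y}(a,b)=\delta(T_Q)-2\delta(Z_Q)\ge2^{-D-1}-2\gamma.$$
Averaging over $a,b$ and applying the last part of Lemma 2.7 for each $\mathbf y$, we obtain
$$\mathbb E_{\mathbf y}\|g_{\mathbf y}\|\ge2^{-D-1}-2\gamma.$$
On the other hand,
$$\mathbb E_{\mathbf y}\|g_{\mathbf y}\|^4=\mathbb E_{a,a',b,b'}\,\mathbb E_{\mathbf y}(-1)^{(h_{ab}+h_{ab'}+h_{a'b}+h_{a'b'})(\mathbf y)}\le\frac4n,$$
because by (2) the inner average is at most $0$ unless $a=a'$ or $b=b'$. Hence $\mathbb E_{\mathbf y}\|g_{\mathbf y}\|\le(4/n)^{1/4}$, which contradicts (ii).

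**Step 3: all triangle sums are zero.** Suppose that in direction $i$ none of them is zero, and fix $R$ for the moment.

If $a<a'<b<c$, the triangle sums of $\{a,b,c\}$ and $\{a',b,c\}$ add up to the cycle sum of $\{a,a',b,c\}$. So they are equal by Step 2. In the same way, the triangle sums of $\{a,b,c\}$ and $\{a,b,c'\}$ are equal if $a<b<c<c'$. A triangle sum therefore depends only on $R$ and on the middle element $b$. Denote this nonzero affine function by $\tau_{R,b}$, and put
$$W_{R,b}=\{\mathbf y\in U_b\mid\tau_{R,b}(\mathbf y)=1\},\qquad 1<b<n.$$

Let $\mathbf y$ lie outside all the error sets $Z_{R\times\{a,b\}}$. If $\mathbf y\in U_a\cap U_b\cap U_c$ with $a<b<c$, then $h_{ab}$, $h_{bc}$ and $h_{ac}$ all vanish at $\mathbf y$, so $\mathbf y\notin W_{R,b}$. Thus $\mathbf y$ can belong to $W_{R,b}$ only if $b$ is the smallest or the largest index with $\mathbf y\in U_b$. That allows at most two values of $b$.

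The remaining vectors $\mathbf y$ form a set of density at most $n^2\gamma$, and each lies in at most $n$ of the sets $W_{R,b}$. It follows that
$$\sum_{b=2}^{n-1}\delta(W_{R,b})\le2+n^3\gamma=3.$$
Now sum over the boxes $R\subseteq[N']^{d-1}$, of which there are at most $(N')^{2d}$. By (iii), there is a single $b$ such that $\delta(W_{R,b})<\gamma'$ for all these $R$. Then none of the sets $T_{R\times\{b\}}$ with $R\subseteq[N']^{d-1}$ is $\gamma'$-spanning. This contradicts the induction hypothesis, applied to the sets $T_t$ with $t_i=b$ and with all other coordinates in $[N']$.

**Step 4: the contradiction.** Let $G=\{2,\dots,n\}^d$. For $t\in G$ put
$$p_t=h_{\{1,t_1\}\times\dots\times\{1,t_d\}}.$$
By Step 3, $h_{ab}=h_{1a}+h_{1b}$ for $1<a<b$, in every direction and for every $R$. Using this in each of the $d$ directions in turn, we find that
$$h_Q=\sum_{t\in Q}p_t\qquad\text{for every box }Q\subseteq G.$$
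Define $\chi_{\mathbf y}(t)=(-1)^{p_t(\mathbf y)}$. From here on, norms are taken on $G$.

If the points $t^\omega$ form a box $Q$, then $\prod_\omega\chi_{\mathbf y}(t^\omega)=(-1)^{h_Q(\mathbf y)}$. For a degenerate pair this product is $1$, as every point occurs an even number of times. Since $h_Q\ne0$, inequality (2) gives
$$\mathbb E_{\mathbf y}\|\chi_{\mathbf y}\|^D\le\frac d{n-1}.\tag{6}$$

Next we compare $\mathbb E_{\mathbf y}\|f_{\mathbf y}\chi_{\mathbf y}\|^D$ with $\mathbb E_{\mathbf y}\|f_{\mathbf y}\|^D$. Degenerate pairs contribute equally to both. A box $Q$ contributes $\delta(T_Q)-2\delta(Z_Q)$ to the first and $\delta(T_Q)$ to the second. So by (5),
$$\mathbb E_{\mathbf y}\|f_{\mathbf y}\chi_{\mathbf y}\|^D\ge\mu^D-2\gamma.\tag{7}$$

Finally, $|f_{\mathbf y}-\frac12|=\frac12$ everywhere, so Lemma 2.7 yields
$$\|f_{\mathbf y}\chi_{\mathbf y}\|\le\big\|(f_{\mathbf y}-\tfrac12)\chi_{\mathbf y}\big\|+\tfrac12\|\chi_{\mathbf y}\|\le\tfrac12+\tfrac12\|\chi_{\mathbf y}\|.$$
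By Minkowski's inequality and (6),
$$\mathbb E_{\mathbf y}\|f_{\mathbf y}\chi_{\mathbf y}\|^D\le\Big(\tfrac12+\tfrac12\big(\tfrac d{n-1}\big)^{1/D}\Big)^D.$$
Together with (7), this contradicts (iv). ∎

We apply the theorem to translates of a single set.

**Corollary 3.2.** *For every $d\ge0$ and $0<\epsilon<1/2$ there are $r_0$ and $\gamma>0$ such that the following holds for $r\ge r_0$. If $S\subseteq\mathbb F_2^r$ and $\delta(S)\ge\mu\ge1/2+\epsilon$, then for at least a fraction $\gamma$ of the $d$-dimensional subspaces $V$, the set $S[V]$ is $\gamma$-spanning and has density at least $(1-\epsilon)\mu^D$.*

*Proof.* Take $N,\gamma$ from Theorem 3.1, and let $r\ge dN$. Call $V$ *suitable* if $S[V]$ has the two stated properties. Choose vectors $\mathbf x_{i,a}$, for $i\in[d]$ and $a\in[N]$, uniformly at random among all linearly independent families. Put
$$T_t=S+\mathbf x_{1,t_1}+\dots+\mathbf x_{d,t_d}.$$
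For a box $Q$ with sides $\{a_i,b_i\}$, let $V_Q$ be spanned by the $d$ vectors $\mathbf x_{i,a_i}+\mathbf x_{i,b_i}$. Then $T_Q$ is a translate of $S[V_Q]$. By Theorem 3.1, at least one $V_Q$ is suitable, whatever the choice of vectors.

The distribution of the family is invariant under invertible linear maps, so each $V_Q$ is a uniformly distributed $d$-dimensional subspace. There are at most $N^{2d}$ boxes, so at least a fraction $N^{-2d}$ of all $d$-dimensional subspaces is suitable. It remains to replace $\gamma$ by $\min(\gamma,N^{-2d})$. ∎

## IV. Bounds on $F(r,m)$ and on the failure rate

We can now show that the explicit sets $\mathcal A_{r,r-d}$ are asymptotically as small as possible.

**Theorem 4.1.** *For every fixed $d\ge0$,*
$$\lim_{r\to\infty}\frac{F(r,r-d)}{2^{r-1}}=\lim_{r\to\infty}\frac{F(r,r-d)}{|\mathcal A_{r,r-d}|}=1.$$

*Proof.* Let $0<\epsilon<1/2$ and $|\mathcal A|\le(1/2-\epsilon)2^r$. The complement $S$ of $\mathcal A$ has density at least $1/2+\epsilon$. For large $r$, Corollary 3.2 gives a $d$-dimensional $V$ for which $S[V]$ spans $\mathbb F_2^r$. By Proposition 2.2, $\mathcal A$ is not generic $(r,r-d)$-erasure correcting. Hence for large $r$,
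$$(1-2\epsilon)2^{r-1}<F(r,r-d)\le|\mathcal A_{r,r-d}|\le2^{r-1}.$$
As $\epsilon$ is arbitrary, the theorem follows. ∎

In particular, $F(r,m)$ is of order $2^m$ only when $r-m$ is bounded.

**Corollary 4.2.** *For every $K$ there is a $d_0$ such that $F(r,m)\ge K2^m$ whenever $r-m\ge d_0$.*

*Proof.* Let $r>m$. Applying Proposition 2.1 to matrices whose last row is zero shows that deleting the last coordinate of a generic $(r,m)$-erasure correcting set leaves a generic $(r-1,m)$-erasure correcting set. So $F(r,m)$ is nondecreasing in $r$.

Fix $d$ with $2^{d-2}\ge K$. By Theorem 4.1 there is an $m_0$ such that $F(r,m)\ge F(m+d,m)\ge K2^m$ whenever $m\ge m_0$ and $r-m\ge d$. For $m<m_0$ we use the bound $F(r,m)\ge r$ from [4]. Any $d_0\ge\max(d,K2^{m_0})$ will do. ∎

Theorem 4.1 says that a collection of density below $1/2$ by a fixed margin eventually fails on some correctable pattern. We next determine on how many patterns it must fail. Let $H_r$ be the parity check matrix of the Hamming code, whose columns are all nonzero vectors of length $r$.

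**Definition 4.3.** Let $P(\mathcal A,m)$ be the fraction of the correctable patterns of size $m$ of the Hamming code that the iterative decoder with checks $\{\mathbf aH_r\mid\mathbf a\in\mathcal A\}$ does not resolve completely. Let $P(r,m,\alpha)$ be the minimum of $P(\mathcal A,m)$ over all $\mathcal A\subseteq\mathbb F_2^r$ with $|\mathcal A|\le\alpha2^r$.

By (1), $P(r,r-d,\alpha)=0$ for $\alpha\ge1/2$. For every smaller $\alpha$, no construction has a better exponent than random coding.

**Theorem 4.4.** *For fixed $d\ge0$ and fixed $0<\alpha<1/2$,*
$$\lim_{r\to\infty}P(r,r-d,\alpha)^{1/r}=(1-\alpha)^{2^d}.$$

*Proof.* Write $\theta=(1-\alpha)^D$. We begin with the lower bound. Each correctable pattern of size $m$ gives $m!$ matrices of rank $m$, one for each ordering of its columns, and every $r\times m$ matrix of rank $m$ arises once. The pattern is a stopping set exactly when these matrices are bad. So $P(\mathcal A,m)$ is at least the fraction of rank $m$ matrices that are bad.

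Let $|\mathcal A|\le\alpha2^r$ and $0<\epsilon\le1/2-\alpha$. Apply Corollary 3.2 to the complement $S$ of $\mathcal A$, with $\mu=1-\alpha$, and let $V$ be one of the subspaces that it provides. At least $(1-\epsilon)\theta2^m$ cosets of $V$ lie in $S$. Moreover, at least $\gamma2^m$ of the cosets in $S$ lie outside any given proper subspace of $\mathbb F_2^r/V$.

Fix a positive integer $k$ with $2^{-k}\le\epsilon\theta$, and build an ordered basis of $\mathbb F_2^r/V$ from the cosets in $S$, one element at a time. In each of the first $m-k$ steps, the span of the earlier elements has size at most $\epsilon\theta2^m$, which leaves at least $(1-2\epsilon)\theta2^m$ choices. In each of the last $k$ steps there are at least $\gamma2^m$ choices.

The total number of ordered bases is the same for every $V$ and is at most $2^{m^2}$. Proposition 2.2 therefore gives
$$P(\mathcal A,m)\ge\gamma^{k+1}\big((1-2\epsilon)\theta\big)^{m-k}$$
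for large $r$. Here $\gamma$ and $k$ do not depend on $r$ or $\mathcal A$. Taking $r$-th roots, and letting first $r\to\infty$ and then $\epsilon\to0$, we find that the lower limit is at least $\theta$.

For the upper bound we use a random-coding computation like that of [4]. Choose $\mathcal A$ uniformly among the sets of size $\lfloor\alpha2^r\rfloor$, and put $\beta=1-|\mathcal A|/2^r$. A given set of $u$ vectors is disjoint from $\mathcal A$ with probability at most $\beta^u$.

If decoding of a correctable pattern of size $m$ fails, then one of its subsets of size $m-j$, with $0\le j<m$, is a stopping set. For a given subset, this means that $\mathcal A$ avoids $D(m-j)2^j$ prescribed vectors. Hence
$$\mathbb E\,P(\mathcal A,m)\le\sum_{j=0}^{m-1}\binom mj\beta^{D(m-j)2^j}.$$
For $m\ge10$ we have $(m-j)2^j\ge m(1+j/2)$ throughout this range. This is immediate for $j\le1$. For $2\le j\le m/2$ it follows from $2^{j-1}\ge1+j/2$, and for $j>m/2$ it follows from $2^j\ge j(j+2)$. Since $\beta\to1-\alpha<1$, we conclude that for large $r$,
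$$P(r,m,\alpha)\le\beta^{Dm}\sum_{j\ge0}\big(m\beta^{Dm/2}\big)^j\le2\beta^{Dm}.$$
So the upper limit is at most $\theta$. ∎

## V. Conclusions

For every fixed $d$, iterative decoding of all correctable patterns of $r-d$ erasures in the Hamming code requires asymptotically half of the dual code. The explicit construction of Hollmann and Tolhuizen therefore cannot be improved by any constant factor in this range, although Example 2.3 shows that lower-order savings are possible for $d\ge2$. At any fixed density below $1/2$, random collections have the best failure exponent, while at density $1/2$ failures can be avoided altogether.

Because the proof relies on Ramsey's theorem, it gives only a very slow rate of convergence in Theorem 4.1. It would be interesting to find the true order of $2^{r-1}-F(r,r-d)$ for fixed $d\ge2$, and to learn how fast $d$ may grow with $r$ before Theorem 4.1 fails. Some restriction on $d$ is necessary, since the random-coding bound of [4] gives $F(r,r-d)=o(2^r)$ when $d-\log_2r\to\infty$.
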